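# AVERAGE REWARD VIA DISCOUNTING BEYOND FINITE MODELS: A BLACKWELL THEOREM FOR LOW-RANK AND DOEBLIN MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove an approximate Blackwell theorem for Markov decision processes with Borel state spaces and finite action sets, without ergodicity, continuity, or a bound on the bias span. If the transition kernel has rank $d$, the discounts can be split into $O(d^3\epsilon^{-3}\log(d/\epsilon))$ intervals. On each interval, one deterministic stationary policy is $\epsilon$-optimal from every state. The last policy is also $\epsilon$-optimal for average reward. The same conclusion holds under bounded transition densities and under Doeblin's condition, with a constant from that condition in place of $d$. The usual reduction to discounting fails in this setting: already at rank two, all discounted-optimal policies can have average-reward gap at least $1/2$. We repair the reduction by showing that the optimal value of each state has total variation $O(d)$ in the discount. It follows that executing the outputs of any sufficiently accurate discounted solver along a doubling schedule is nearly average optimal, once the initial discount is large enough.

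## 1 INTRODUCTION

Discounting is the usual computational route to average reward. In a finite Markov decision process (MDP), the route is justified by a classical fact. The discounts split into finitely many intervals, each with an optimal deterministic stationary policy, and the policy of the last interval is average optimal (Blackwell, 1962; Smallwood, 1966). Anonymous (2026) develops two policy-optimization methods along this route for finite unichain MDPs. One raises the discount in epochs. The other fixes a discount in the last interval and bounds the average-reward gap by a multiple of the discounted gap.

Both analyses depend on finiteness and on a single recurrent class. Large models with irreversible decisions have neither property, and the difficulty is not only technical. Section 5 gives a two-action MDP of transition rank two in which every discounted-optimal stationary policy earns average reward zero, although $1/2$ is attainable. That model has no last interval and no multiplicative error bound at any discount.

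We show that the classical picture returns in full once an error $\epsilon$ is allowed. The only requirement is that a set of small measure cannot hold the process for long. Low-rank kernels have this property, as do kernels with bounded densities. It permits several recurrent classes, infinitely many distinct escape rates, and arbitrarily slow mixing.

The main difficulty is to obtain stationary policies. A policy that works over many horizons must reach a good region quickly and then remain there safely. The fast action and the safe action can differ at the same state. With infinitely many states, the better choice can change at infinitely many horizons. We separate the two tasks by a threshold that few states lie near, and bound the number of costly switches between them by a martingale argument.

**Contributions.** Assumption 1 has a mass parameter $C$ and an exit time $\tau$. Rank $d$ gives $C=4d$ and $\tau=2$. Our bounds on variation and on the number of policies involve no other property of the model.

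- **Bounded variation.** The total decline of the optimal value over all discounts is at most $C+1+\log(1+2C\tau)$. The dependence on each parameter is of the correct order (Theorem 1).
- **An anytime reduction.** Discounted policies with summable errors, executed along a fixed doubling schedule, approach the optimal average reward as the initial discount tends to one (Theorem 2).
- **A Blackwell theorem.** Our main result is that $O(C^3\epsilon^{-3}\log(C(1+\tau)/\epsilon))$ deterministic stationary policies suffice for all discounts and all initial states. One of them is $\epsilon$-optimal for every sufficiently large discount and for average reward (Theorem 3).

### 1.1 Related work

**Blackwell optimality and discounted reductions.** Grand-Clément & Petrik (2023) locate the last interval using rational data of a finite model. Feinberg & He (2026) prove Lipschitz estimates in the discount for finite models. Lee & Ryu (2026) analyze policy mirror ascent in finite multichain MDPs. For linear MDPs (Jin et al., 2020), Hong et al. (2025) reduce average reward to discounting, assuming a constant optimal gain and a bounded bias span. Neither assumption need hold here.

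**Stationary policies in infinite models.** Chitashvili (1975) obtains stationary $\epsilon$-optimal average-reward policies for finite state spaces and compact action sets. Exact Blackwell optimality in infinite state spaces is known under uniform ergodicity or recurrence conditions; see Hordijk & Yushkevich (2002). Under Doeblin's condition with compactness and continuity, Kurano (1989) obtains an optimal pair consisting of a policy and an initial distribution. Yu (2021) describes the difficulties that arise when the optimal gain depends on the state. Theorem 3 allows a state-dependent gain, holds from every initial state, and covers all discounts.

**Uniform values.** Mertens & Neyman (1981) derive uniformly near-optimal play from bounded variation of discounted values, using a discount that responds to past rewards. Uniform convergence of the values is not sufficient (Monderer & Sorin, 1993). We establish bounded variation and show that a predetermined schedule suffices in our setting. Renault (2011) proves existence of the uniform value under precompactness, using nonstationary plays. Our separation of reaching a state from sustaining a reward follows his approach. We also borrow calibration against a constant reward level from index theory (Whittle, 1980), and the idea of assembling a stationary policy region by region from Ornstein (1969).

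**Organization.** Section 2 gives the setting and the variation bound. Sections 3 and 4 present the reduction and the Blackwell theorem. Section 5 gives examples and lower bounds. The appendices contain the proofs.

## 2 SETTING AND REGULARITY

Let $\mathcal S$ be a standard Borel space, $\mathcal A$ a finite set, $P(\cdot\mid s,a)$ a transition kernel, and $r(s,a)\in[0,1]$ a measurable reward. All sets, functions, and policies are measurable. Choices among finitely many maximizers or minimizers follow a fixed order. We write $X_n$ for the state at time $n$, $\|\cdot\|$ for the supremum norm, and $f^+=\max\{f,0\}$. Set

$$L_af=P_af-f,$$

and define $P_\pi$, $L_\pi$, and $r_\pi$ in the same way for a stationary policy $\pi$.

**Assumption 1 (No small traps).** *There are a finite measure $\nu$ of total mass $C$ and a number $\tau\ge0$ with the following property. For every set $B$ with $\nu(B)<1$, every deterministic stationary $\pi$, and every $s$,*

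$$\mathbb E_s^\pi\big[\inf\{n\ge0:X_n\notin B\}\big]\le\tau .$$

Necessarily $C\ge1$. The measure $\nu$ is used only in the analysis of Algorithm 1 and in the construction of Section 4.

**Lemma 1 (Models covered).** *Assumption 1 holds in each of the following cases.*

1. *Bounded densities: $P(\cdot\mid s,a)\le\kappa\nu_0$ for a probability measure $\nu_0$. Here $C=2\kappa$ and $\tau=2$.*
2. *Rank $d$: the measures $P(\cdot\mid s,a)$ span a space of dimension $d$. Here $C=4d$ and $\tau=2$.*
3. *Doeblin's condition: there are a probability measure $\nu_0$, an integer $k\ge1$, and $\theta>0$ such that $P_\pi^k(s,B)\le1-\theta$ whenever $\nu_0(B)\le\theta$, for all $s$ and all deterministic stationary $\pi$. Here $C=1/\theta$ and $\tau=k/\theta$.*

Case 2 includes linear MDPs. It does not require linear rewards or a nonnegative factorization.

**Objectives.** We index the discount $\gamma\in[0,1)$ by its *horizon* $T=\gamma/(1-\gamma)$. The normalized values are

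$$v_T^\pi(s)=(1-\gamma)\,\mathbb E_s^\pi\sum_{n\ge0}\gamma^nr(X_n,A_n),\qquad v_T=\sup_\pi v_T^\pi .$$

The optimal value is the unique bounded solution of

$$v_T=\max_a\{r_a+TL_av_T\},\tag{1}$$

and choosing a maximizing action gives an optimal deterministic stationary policy (Blackwell, 1965). For any policy, possibly history dependent, define

$$W_N^\pi(s)=\mathbb E_s^\pi\sum_{n<N}r(X_n,A_n),\qquad J_{\rm av}^\pi=\liminf_{N\to\infty}\frac{W_N^\pi}{N},\qquad J_{\rm av}^\star=\sup_\pi J_{\rm av}^\pi .$$

**Variation in the discount.** No rate of convergence for $v_T$ can depend on $C$ and $\tau$ alone, because a single state may be left arbitrarily slowly. The total movement of $v_T$ can nevertheless be bounded.

**Theorem 1 (Bounded variation).** *Suppose Assumption 1 holds, and put $\Lambda=C+1+\log(1+2C\tau)$. For every $0\le T_0<T_1<\dots<T_n$,*

$$\sum_{i=1}^n\big\|(v_{T_{i-1}}-v_{T_i})^+\big\|\le\Lambda,\tag{2}$$

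$$\sum_{i=1}^n\big\|v_{T_{i-1}}-v_{T_i}\big\|\le(C+2)\Lambda.\tag{3}$$

*In particular, each function $T\mapsto v_T(s)$ has total variation at most $2\Lambda+1$, and $v_T$ converges uniformly to a function $g$ as $T\to\infty$.*

Appendix A proves Lemma 1 and Theorem 1. The idea is to consider the states whose values are falling at nearly the fastest rate. They form a set of measure at least one. After a correction of order $\tau/T$, each of these values is at its lowest level so far. Every decline therefore consumes part of a bounded, monotone potential.

## 3 ANYTIME DISCOUNT ANNEALING

### 3.1 Updates and epoch schedule

Anonymous (2026) raises the discount during optimization and outputs a stationary policy. In our setting every discounted-optimal policy may have a small, permanent risk of ruin. We therefore keep raising the discount during execution.

**Algorithm 1** Discount annealing

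> **Require:** initial index $k\ge1$; tolerances $e_m\ge0$ with $\sum_me_m<\infty$
> **for** $m=k,k+1,\dots$ **do**
> &nbsp;&nbsp;&nbsp;&nbsp;Obtain a stationary policy $\pi_m$ with $\|v_{2^m}-v_{2^m}^{\pi_m}\|\le e_m$
> &nbsp;&nbsp;&nbsp;&nbsp;Execute $\pi_m$ for $2^m$ steps from the current state
> **end for**

The policies may be randomized and may come from any solver. The process is never reset, and the schedule does not use $C$ or $\tau$.

### 3.2 Convergence guarantee

Define

$$\omega_m=\|v_{2^{m+1}}-v_{2^m}\|,\qquad \rho_m=\omega_{m-1}+\omega_m+e_m .$$

Theorem 1 gives $\sum_{m\ge1}\rho_m\le2(C+2)\Lambda+\sum_me_m$.

**Theorem 2 (Anytime reduction).** *Suppose Assumption 1 holds. Then $J_{\rm av}^\star=g$. The policy $\widehat\pi$ executed by Algorithm 1 satisfies, from every state and for every $N\ge2^k$,*

$$\frac{W_N^{\widehat\pi}}N\ \ge\ v_{2^k}-63\sum_{m=k}^{\lceil\log_2N\rceil}\rho_m\ \ge\ J_{\rm av}^\star-64\sum_{m\ge k}\rho_m .\tag{4}$$

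The proof is given in Appendix B.

**Interpretation.** Epoch $m$ can cause an irreversible loss of order $\rho_m$. These losses accumulate, so it is not enough that $\rho_m\to0$. Theorem 1 makes them summable, and the final error in (4) tends to zero as $k\to\infty$.

## 4 STATIONARY POLICIES FOR EVERY DISCOUNT

Algorithm 1 changes its policy infinitely often. We now construct stationary policies that remain nearly optimal over long, possibly unbounded, ranges of horizons.

### 4.1 Traveling and holding

Fix $\eta\in(0,1/2]$ with $1/\eta$ an integer, and call the elements of $\mathcal X=\{0,\eta,2\eta,\dots,1\}$ *levels*. For a level $x$ and $0<\beta<\infty$, the *deficit* $h^{x,\beta}$ is the unique bounded solution of

$$h=\frac{\beta}{1+\beta}\max\Big\{0,\ \min_a\,[x-r_a+P_ah]\Big\}.\tag{5}$$

It measures the shortfall incurred in sustaining reward $x$ when an adversary may stop the process. The deficit is nondecreasing in $\beta$. Its limit is denoted $h^{x,\infty}$ and may be infinite. For $0<t\le\infty$, set

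$$\ell_t^\beta=\max_{x\in\mathcal X}\big\{x-h^{x,\beta}/t\big\},\tag{6}$$

where $h/\infty$ means $0$ if $h$ is finite and $\infty$ otherwise. For finite $t$, let $F_t^\beta$ be the least nonnegative solution of

$$F=\max\Big\{\ell_t^\beta,\ \max_aP_aF-1/t\Big\},\tag{7}$$

and put $F_\infty^\beta=\lim_{t\to\infty}F_t^\beta$. Thus $\ell$ is the value of holding a level. The function $F$ also allows travel, at a cost per step, to a better place to hold.

Our policies use two scales $p\ll t$ and a small offset $\xi$. Where $F_p^\beta-\xi>\ell_t^\beta$, they travel according to (7). Elsewhere they hold a level attaining (6), using the minimizing action in (5). Appendix C chooses the parameters.

### 4.2 Optimality guarantee

**Theorem 3 (Blackwell theorem).** *Suppose Assumption 1 holds, and let $0<\epsilon\le1/2$. There is a partition of $[0,\infty)$ into consecutive intervals $I_1,\dots,I_M$, with*

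$$M=O\!\left(\frac{C^3}{\epsilon^3}\log\frac{C(1+\tau)}{\epsilon}\right),\tag{8}$$

*and there are deterministic stationary policies $\sigma_1,\dots,\sigma_M$ such that*

$$v_T^{\sigma_i}(s)\ge v_T(s)-\epsilon\qquad\text{for all }T\in I_i,\ s\in\mathcal S.\tag{9}$$

*The constant in (8) is absolute. Moreover, there is a finite $b$ such that the last policy satisfies*

$$W_N^{\sigma_M}(s)\ge N\big(J_{\rm av}^\star(s)-\epsilon\big)-b\qquad\text{for all }N\ge1,\ s\in\mathcal S.\tag{10}$$

The proof is given in Appendix C.

**Interpretation.** The policy $\sigma_M$ is $\epsilon$-Blackwell optimal and $\epsilon$-average optimal, uniformly over initial states. In a rank-$d$ model, the number of policies is polynomial in $d/\epsilon$, however many states, actions, or time scales the model has. The locations of the intervals and the constant $b$ necessarily depend on the model. The theorem is structural, and we do not claim an efficient procedure for finding the partition.

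## 5 EXAMPLES

**Failure of every fixed discount.** Let $\mathcal S=\{0,1,2,\dots\}$, where $0$ is a zero-reward absorbing sink, and let $\mu(y)=2^{-y}$ for $y\ge1$. Each state $y\ge1$ has two actions.

- The safe action pays $1/2$ and draws the next state from $\mu$.
- The risky action pays $1$, moves to the sink with probability $2^{-y}$, and otherwise draws from $\mu$.

The rank is two. By (1), the advantage of the risky action is $1/2-T2^{-y}\mu(v_T)$, where $\mu(v_T)\in[1/2,1]$. It is positive when $2^y>2T$ and negative when $2^y<T$. Every discounted-optimal stationary policy is therefore absorbed almost surely and earns average reward zero. Always playing safe earns $1/2$. No stationary policy is exactly optimal for all large $T$, so Theorem 3 is false with $\epsilon=0$.

**Sharpness of the variation bound.** Take $n$ states with reward one, where state $i$ moves to the sink with probability $R^{-2i}$ and otherwise stays. Counting measure gives $C=n+1$ and $\tau=0$. Since $v_T(i)=1/(1+TR^{-2i})$, the left side of (2) can approach $C-1$ as $R\to\infty$. The upper bound is $C+1$.

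Next take a deterministic path $\tau\to\tau-1\to\dots\to0$, with reward one outside the sink. The point mass at the sink gives $C=1$, and $v_T(i)=1-\gamma^i$. Between $T=i$ and $T=2i$, this value falls by at least $e^{-1/2}-1/2>1/10$. Taking $i=1,2,4,\dots$ gives total decline at least $\frac1{10}\log_2\tau$.

**Number of policies.** Let $\epsilon\le1/12$ and $J=\lfloor1/(6\epsilon)\rfloor$. At state $i\le n$, action $j\le J$ pays $1-3\epsilon j$. It moves to the sink with probability $\epsilon^{2u}$, where $u=(i-1)J+j$, and otherwise stays. At horizon $T=\epsilon^{1-2u}$, an $\epsilon$-optimal deterministic stationary policy must use action $j$ at state $i$ and action $1$ at all later states. The pairs with $j\ge2$ thus require $n(J-1)=\Omega(C/\epsilon)$ different policies. Polynomial dependence on $C$ and $1/\epsilon$ is necessary in (8), although the exponents do not match.

## 6 CONCLUSION

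The approximate form of Blackwell's theorem needs neither a finite state space nor a single recurrent class. When small sets cannot trap the process, polynomially many deterministic stationary policies cover every discount and the average-reward criterion. Discounted optimization also remains a valid route to average reward, provided the discount continues to rise during execution. The optimal exponents in (8) remain open, as does the efficient construction of the stationary policies from samples.

## A PROOFS FOR SETTING AND REGULARITY

### A.1 Models covered

*Proof of Lemma 1.* In case 1, take $\nu=2\kappa\nu_0$. If $\nu(B)<1$, each transition lands in $B$ with probability at most $1/2$. The mean exit time is at most $2$.

In case 2, use a barycentric spanner (Awerbuch & Kleinberg, 2008). The transition measures form a bounded subset of a $d$-dimensional space. Choose $d$ of them, $P^{(1)},\dots,P^{(d)}$, whose determinant in a fixed basis is at least half the supremum in absolute value. By Cramer's rule, every transition measure is a combination of these with coefficients in $[-2,2]$. It is therefore dominated by $2\sum_iP^{(i)}$, and case 1 applies with $\kappa=2d$.

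In case 3, take $\nu=\nu_0/\theta$. At each multiple of $k$, the process is outside $B$ with conditional probability at least $\theta$. □

### A.2 Three basic estimates

**Exit inequality.** Let $f$ be bounded, and suppose $L_\pi f\ge-c$ for some $c\ge0$ and some deterministic stationary $\pi$. Stopping the submartingale $f(X_n)+cn$ on exit from $B$ gives

$$\sup_{\mathcal S}f\le\sup_{\mathcal S\setminus B}f+c\tau\qquad\text{whenever }\nu(B)<1.\tag{11}$$

**Change of horizon.** Fix a stationary $\pi$ and omit it from the notation. The resolvent $R_T=(I-TL)^{-1}=(1-\gamma)\sum_n\gamma^nP^n$ is a Markov kernel. For $T>0$, put

$$u=v_T^\pi=R_Tr,\qquad D=R_T(r-u).$$

Then $\|D\|\le1$ and

$$r-u=-TLu=(I-TL)D.\tag{12}$$

For $T'>0$, we have $(I-T'L)(v_{T'}^\pi-u)=(1-T'/T)(r-u)$. Substitute (12) and use $I-TL=\frac T{T'}(I-T'L)+(1-\frac T{T'})I$. This gives

$$v_{T'}^\pi-u=\Big(1-\frac{T'}T\Big)\Big[\frac T{T'}D+\Big(1-\frac T{T'}\Big)R_{T'}D\Big].\tag{13}$$

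**Continuity.** Also $v_{T'}^\pi-u=(T'-T)R_{T'}Lu$ and $Lu=(Pu-r)/(1+T)$. Hence $\|v_{T'}^\pi-u\|\le|T'-T|/(1+T)$. Subdividing the interval between $T$ and $T'$ yields

$$\|v_{T'}^\pi-v_T^\pi\|\le\Big|\log\frac{1+T'}{1+T}\Big|\qquad(T,T'\ge0).\tag{14}$$

Taking suprema over stationary policies gives the same bound for optimal values.

### A.3 Bounded variation

*Proof of Theorem 1.* **Falling values are at record lows.** Fix $c>2\tau$ and put $f_T=v_T+c/T$. For $T>0$, form $D$ using an optimal deterministic stationary policy, and let $\bar D_T=\|D^+\|$.

If $T'>T$, the bracket in (13) is a convex combination. Since $v_{T'}\ge v_{T'}^\pi$,

$$v_T-v_{T'}\le(T'/T-1)\bar D_T.\tag{15}$$

Suppose $\bar D_T>0$, and set $B_T=\{D>\bar D_T-c/T\}$. By (12), $LD\ge-2/T$. If $\nu(B_T)<1$, then (11) would give $\bar D_T\le\bar D_T-(c-2\tau)/T$, a contradiction. Thus $\nu(B_T)\ge1$.

For $y\in B_T$ and $0<T'<T$, the bracket in (13) is at least

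$$\frac T{T'}\Big(\bar D_T-\frac cT\Big)-\Big(\frac T{T'}-1\Big)\bar D_T=\bar D_T-\frac c{T'} .$$

Using $v_{T'}\ge v_{T'}^\pi$ again, we obtain

$$f_{T'}(y)-f_T(y)\ge(1-T'/T)\bar D_T\qquad(y\in B_T,\ 0<T'<T).\tag{16}$$

**Total decline.** Fix $z>1$. Let $t_j=cCz^j$ and $G_j=\min_{0\le i\le j}f_{t_i}$. The functions $G_j$ are nonnegative and nonincreasing in $j$, and $G_0\le1+1/C$. By (16), for $j\ge1$,

$$\int(G_{j-1}-G_j)\,d\nu\ge(1-1/z)\bar D_{t_j}.$$

This is also true when $\bar D_{t_j}=0$. Summing and applying (15) gives

$$\sum_{j\ge0}\big\|(v_{t_j}-v_{t_{j+1}})^+\big\|\le(z-1)\sum_{j\ge0}\bar D_{t_j}\le(z-1)+z(C+1).$$

Given finitely many horizons in $[cC,\infty)$, round each down to this grid. By (14), each value function changes by at most $\log z$. The functional $f\mapsto\|f^+\|$ is subadditive, so letting $z\downarrow1$ bounds the total decline on $[cC,\infty)$ by $C+1$. The interval $[0,cC]$ contributes at most $\log(1+cC)$. Letting $c\downarrow2\tau$ proves (2).

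At each state, total rise exceeds total decline by at most one. Total rise is therefore at most $\Lambda+1$, and total variation is at most $2\Lambda+1$.

**Length in the supremum norm.** Let $0<T<T'$, put $w=v_{T'}-v_T$, and let $\pi$ be deterministic, stationary, and optimal at $T'$. By (1) and $w\ge-(T'-T)/T$,

$$L_\pi w\ge\frac{v_{T'}-r_\pi}{T'}-\frac{v_T-r_\pi}{T}=\frac w{T'}-(v_T-r_\pi)\Big(\frac1T-\frac1{T'}\Big)\ge-2\Big(\frac1T-\frac1{T'}\Big).$$

For any $\theta>\int w^+d\nu$, the set $\{w>\theta\}$ has measure less than one. Thus (11) gives

$$\|w^+\|\le\int w^+d\nu+2\tau\Big(\frac1T-\frac1{T'}\Big).$$

Over an increasing sequence of horizons in $[c,\infty)$, these terms sum to at most $C(\Lambda+1)+1$. Add the declines and the contribution of $[0,c]$, and let $c\downarrow2\tau$. The total is at most

$$\Lambda+C\Lambda+C+1+\log(1+2\tau)\le(C+2)\Lambda .$$

This proves (3), which implies uniform convergence. □

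## B PROOFS FOR DISCOUNT ANNEALING

*Proof of Theorem 2.* **An upper bound for all policies.** Equation (1) gives $L_av_T\le1/T$, so $L_ag\le0$ for every action. It also gives $r_a\le v_T-TL_av_T$. Summing along any policy yields

$$W_N^\pi\le N\big(g+\|v_T-g\|\big)+T .$$

Divide by $N$, and let $N\to\infty$ and then $T\to\infty$. This proves $J_{\rm av}^\star\le g$.

**One epoch.** Take $T=2^m$ and $\pi=\pi_m$ in Appendix A.2, and let $\bar D=\|D^+\|$. Equation (13) with $T'=T/2$ gives

$$D-\tfrac12R_{T/2}D=v_{T/2}^\pi-u\le\omega_{m-1}+e_m .$$

Hence $\bar D\le2(\omega_{m-1}+e_m)$. With $T'=2T$, it gives

$$-D=2(v_{2T}^\pi-u)+R_{2T}D\le2(\omega_m+e_m)+\bar D .$$

Therefore $\|D\|\le4\rho_m$. By (12), $Lu=LD-D/T$. For $0\le n\le T$,

$$\|P^nu-u\|=\Big\|P^nD-D-\frac1T\sum_{i<n}P^iD\Big\|\le12\rho_m .$$

Since $r=u-TLu$ and $v_T-e_m\le u\le v_T$, we obtain

$$\sum_{i<n}P^ir=\sum_{i<n}P^iu-T(P^nu-u)\ge nv_T-25T\rho_m,\tag{17}$$

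$$P^Tv_{2T}\ge P^Tu-\omega_m\ge v_T-13\rho_m.\tag{18}$$

Here $P^T$ is the $T$-step kernel.

**Summing the epochs.** Let $j$ be the last epoch that begins before time $N$. Then $2^j<N+2^k\le2N$, so $j\le\lceil\log_2N\rceil$. By (18), for $k\le m\le j$, the expectation of $v_{2^m}$ at the start of epoch $m$ is at least $v_{2^k}(X_0)-13\sum_{i=k}^j\rho_i$. Applying (17) to each complete or partial epoch gives

$$W_N^{\widehat\pi}\ge N\Big(v_{2^k}-13\sum_{m=k}^j\rho_m\Big)-25\sum_{m=k}^j2^m\rho_m\ge N\Big(v_{2^k}-63\sum_{m=k}^j\rho_m\Big).$$

Finally, $\|v_{2^k}-g\|\le\sum_{m\ge k}\rho_m$. Letting $k\to\infty$ shows $J_{\rm av}^\star\ge g$, and (4) follows. □

## C PROOFS FOR THE BLACKWELL THEOREM

We prove Theorem 3 with error $20\eta$ and then take $\eta=1/\lceil20/\epsilon\rceil$. Throughout,

$$t_0=\frac{1+\tau}{\eta},\qquad\delta=\frac{\eta}{2\lceil4C\rceil},\qquad K=\frac{516(1+\tau)}{\delta^2\eta}.$$

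### C.1 Deficits and stopping values

For finite $\beta$, the operator in (5) is a monotone contraction. Hence $0\le h^{x,\beta}\le\beta$ and $h^{0,\beta}=0$, and $h^{x,\beta}$ is continuous and nondecreasing in $\beta$. The minimizing action $a$, called the *holding action* for $x$, satisfies

$$r_a-L_ah^{x,\beta}\ge x-h^{x,\beta}/\beta,\qquad L_ah^{x,\beta}\le2 .\tag{19}$$

For $\beta=\infty$, an action satisfying (19) exists wherever $h^{x,\infty}$ is finite. Indeed, at such a state one action is minimizing along a sequence $\beta\uparrow\infty$, and monotone convergence applies. We use the first action satisfying (19).

Monotonicity also gives a comparison principle. For finite $\beta$, bounded $h\ge0$, and deterministic stationary $\pi$,

$$r_\pi-L_\pi h\ge x-h/\beta\ \text{ on }\mathcal S\quad\Longrightarrow\quad h^{x,\beta}\le h .\tag{20}$$

The function $\ell_t^\beta$ takes values in $[0,1]$. It is nondecreasing in $t$ and nonincreasing in $\beta$. If $x$ attains (6) at $y$, then $h^{x,\beta}(y)$ is finite and at most $t$. By (19), its holding action satisfies

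$$L_a\ell_t^\beta(y)\ge-2/t .\tag{21}$$

For $t=\infty$, this holds because the deficit remains finite almost surely at the next state.

Iterating (7) from zero produces an increasing sequence with limit $F_t^\beta\in[0,1]$. Each iterate is nondecreasing in $t$ and convex in $1/t$, and so is the limit. Thus $F_t^\beta(y)$ and $\ell_t^\beta(y)$ are continuous in $t\in(0,\infty]$. For all such $t$ and all actions,

$$F_t^\beta\ge\ell_t^\beta,\qquad L_aF_t^\beta\le1/t .\tag{22}$$

If $t$ is finite and $F_t^\beta(y)>\ell_t^\beta(y)$, some action has $L_aF_t^\beta(y)=1/t$. We call it the *travel action*.

### C.2 Partitioning the horizons

The function $\beta\mapsto\int\ell_{t_0}^\beta\,d\nu$ is continuous and nonincreasing on $[t_0,\infty]$, with values in $[0,C]$. Split $[t_0,\infty]$ into $O(C/\eta)$ *blocks* $[\alpha,\beta]$ such that

$$\int(\ell_{t_0}^\alpha-\ell_{t_0}^\beta)\,d\nu\le\eta/2 .\tag{23}$$

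Within a block, write $h^x$, $\ell_t$, and $F_t$ for the functions with superscript $\beta$. The integral $\int(\ell_t+F_t)\,d\nu$ is continuous and nondecreasing in $t$, with values in $[0,2C]$. Split the block into $O(C/\delta)$ *cells* $[p,q]$ such that

$$\int(\ell_q-\ell_p+F_q-F_p)\,d\nu\le\delta/16 .\tag{24}$$

There are $O(C^3/\eta^2)$ cells in total. All left endpoints are finite, and the last cell has $q=\infty$.

Call a cell *long* if $q\ge K^2p$. Its *core* consists of the finite horizons $T\in[Kp,q/K]$. Fix a long cell until Appendix C.5. By (24), the set

$$B_0=\{\ell_q-\ell_p+F_q-F_p>\delta/4\}$$

has measure at most $1/4$. We claim that

$$F_q\le F_p+4\eta\quad\text{on all of }\mathcal S.\tag{25}$$

For finite $q'\in[p,q]$, use the travel action where $F_{q'}>\ell_{q'}$, and elsewhere the holding action of a level attaining $\ell_{q'}$. By (21) and (22), this policy has $LF_{q'}\ge-2/q'$, and hence $L(F_{q'}-F_p)\ge-3/p$. Inequality (11) with the set $B_0$ gives $F_{q'}-F_p\le\delta/4+3\tau/p\le4\eta$. Letting $q'\uparrow q$ proves (25).

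### C.3 An upper bound on the optimal value

**Lemma 2.** *For every $T$ in the core, $v_T\le F_q+13\eta$.*

*Proof.* Write $F=F_q$, $v=v_T$, and $w=\ell_{t_0}^\alpha$.

**Comparing the ends of the block.** By (21) and (22), the holding actions for $w$ give $L(w-F)\ge-3/t_0$. By (23), outside a set of measure at most $1/2$ we have $w\le\ell_{t_0}^\beta+\eta\le F+\eta$. Hence (11) gives

$$w\le F+4\eta .\tag{26}$$

**Finding a state with small deficit.** For $j=0,\dots,1/\eta$, choose a state $s_j$ at which $v-(1+j\eta^2)F$ is within $\min\{\eta^3,1/T\}$ of its supremum. Since $0\le F\le1$, some $j<1/\eta$ satisfies $F(s_j)-F(s_{j+1})\le\eta$. Put

$$s=s_j,\qquad\theta=j\eta^2\le\eta,\qquad G=v-(1+\theta)F,\qquad\bar G=\sup G,\qquad h=T(\bar G-G).$$

Then $h\ge0$ and $h(s)\le1$. By the choice of $s_{j+1}$, every state $y$ satisfies

$$G(y)-\eta^2F(y)\le\bar G-\eta^2\big(F(s)-\eta\big)+\eta^3 .$$

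Equivalently, $F(y)\ge F(s)-2\eta-h(y)/(\eta^2T)$. Since $v=\bar G-h/T+(1+\theta)F$ and $\bar G\ge G(s)$,

$$v(y)\ge v(s)-4\eta-\frac{3h(y)}{\eta^2T}\ge v(s)-4\eta-\frac{h(y)}\alpha .$$

The last step uses $T\ge K\alpha\ge3\alpha/\eta^2$.

Let $\pi$ be deterministic, stationary, and optimal at $T$. By (1) and (22),

$$r_\pi-L_\pi h=v-(1+\theta)TL_\pi F\ge v-2T/q\ge v(s)-5\eta-h/\alpha .$$

If $v(s)\ge5\eta$, let $x$ be the largest level not exceeding $v(s)-5\eta$. Then (20) gives $h^{x,\alpha}(s)\le1$, so

$$w(s)\ge x-1/t_0\ge v(s)-7\eta .$$

If $v(s)<5\eta$, the same bound follows from $w\ge0$. By (26), $v(s)-F(s)\le11\eta$. Finally, at every state,

$$v-F\le\bar G+\eta\le G(s)+\eta^3+\eta\le v(s)-F(s)+2\eta\le13\eta .\qquad\square$$

### C.4 A stationary policy for the core

For $\xi\in\{\delta,2\delta,\dots,\eta/2\}$, define the band

$$B_\xi=\{y:\ F_p(y)\in(x+\xi-\delta,\ x+\xi]\text{ for some }x\in\mathcal X\}.$$

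These $\lceil4C\rceil$ sets are disjoint. Fix $\xi$ with $\nu(B_\xi)\le1/4$, and put $B=B_0\cup B_\xi$, so that $\nu(B)\le1/2$. Define

$$t=\eta q/4,\qquad U=\max\{F_p-\xi,\ \ell_t\}.$$

Since the cell is long, $p/t\le\delta/8$. Also $t\le\beta$ and $0\le U\le1$.

A state with $F_p-\xi>\ell_t$ is a *travel state*. There $F_p>\ell_p$, and we let $\sigma$ use the travel action for $F_p$. Every other state is a *holding state*. Its *level* is the first $x$ attaining $\ell_t$, and $\sigma$ uses the holding action for $x$. This defines a deterministic stationary policy. By Appendix C.1,

$$L_\sigma U\ge1/p\ \text{ at travel states},\qquad L_\sigma U\ge-2/t\ \text{ at holding states}.\tag{27}$$

At a holding state of level $x$, the deficit $h^x$ is finite and at most $t$. Together with (19), this gives

$$r_\sigma\ge U+L_\sigma h^x,\qquad U\le x\le\ell_q+\eta/4\le F_q+\eta/4 .\tag{28}$$

**Lemma 3.** *For every $N\ge1$,*

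$$W_N^\sigma\ge NU-\frac{16N^2}{\delta t}-K\eta p .\tag{29}$$

*Proof.* The bound is trivial if $N>\delta t/16$, so assume $N\le\delta t/16$.

**Holding states outside $B$.** Let $y\notin B$ be a holding state of level $x$. We claim that

$$h^x(y)\le p,\qquad U(y)\ge x-\delta/8,\qquad F_q(y)\le x+\xi-3\delta/4 .\tag{30}$$

Let $x'$ attain $\ell_p(y)$, so that $h^{x'}(y)\le p$. By (28) and $y\notin B_0$,

$$x'\ge\ell_p(y)\ge x-\eta/4-\delta/4>x-\eta .$$

Also $x\ge\ell_t(y)\ge x'-p/t>x'-\eta$. Distinct levels differ by at least $\eta$, so $x'=x$. This proves the first two claims.

For the third, $F_p(y)\le\ell_t(y)+\xi\le x+\xi$. Since $y\notin B_\xi$, in fact $F_p(y)\le x+\xi-\delta$. Since $y\notin B_0$, passing from $F_p$ to $F_q$ adds at most $\delta/4$.

**Spells.** Run $\sigma$. Whenever no spell is in progress and the current state $y$ is a holding state outside $B$, start a *spell*. It lasts until, but excludes, the first time $n$ at which

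$$U(X_n)<U(y)-\delta/4\qquad\text{or}\qquad F_q(X_n)>F_q(y)+\delta/4 .$$

Let $x$ be the level of $y$. During the spell, (30) gives $U\ge x-3\delta/8$ and $F_q\le x+\xi-\delta/2$. Thus $F_p-\xi<U$, so every state of the spell is a holding state. By (28), its level $x'$ satisfies

$$x-\eta<U\le x'\le F_q+\eta/4<x+\eta .$$

The level is therefore $x$ throughout the spell.

**Counting spells.** By (22) and (27), the processes

$$U(X_n)+2n/t\qquad\text{and}\qquad1-F_q(X_n)+n/q\qquad(0\le n\le N)$$

are submartingales with values in $[0,2]$. Let $Y$ be either one, and let $n_1\le n_2\le\dots\le N$ be stopping times. Since $\mathbb E[Y_{n_i}(Y_{n_{i+1}}-Y_{n_i})]\ge0$,

$$\sum_i\mathbb E(Y_{n_{i+1}}-Y_{n_i})^2\le\sum_i\mathbb E\big(Y_{n_{i+1}}^2-Y_{n_i}^2\big)\le4 .$$

Apply this to the starting and ending times of spells, truncated at $N$. Each completed spell makes one of the two processes fall by at least $\delta/4-2N/t\ge\delta/8$. The number $Z$ of spells begun before time $N$ therefore satisfies

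$$\mathbb EZ\le1+512/\delta^2\le513/\delta^2 .$$

**Time outside spells.** Summing (27) shows that the expected number of travel steps before time $N$ is at most $p(1+2N/t)\le2p$. A step outside all spells is either a travel step or a step in $B$.

Consider a maximal run of steps that lie in $B$ and outside all spells. It begins at time zero, at the end of a spell, or just after a travel step. By Assumption 1 and the Markov property, its conditional mean length is at most $\tau$. The expected number of steps outside spells is thus at most

$$2p+\tau(1+2p+\mathbb EZ).$$

**Reward.** Outside spells, use $r_\sigma\ge U-1$. Within a spell, sum the first inequality in (28). The level is constant, so the terms $L_\sigma h^x$ telescope in conditional expectation. They are integrable by (19), even when $h^x$ is unbounded. Their expected sum is at least $-p$, because $h^x\ge0$ and the initial deficit is at most $p$.

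By (27), $\mathbb EU(X_n)\ge U(X_0)-2n/t$. Combining these estimates and using $p\ge1$,

$$W_N^\sigma\ge NU-\frac{N^2}t-p\,\mathbb EZ-2p-\tau(1+2p+\mathbb EZ)\ge NU-\frac{N^2}t-\frac{516(1+\tau)p}{\delta^2}.$$

This implies (29). □

### C.5 Proof of the Blackwell theorem

*Proof of Theorem 3.* **Cores.** Summation by parts gives $v_T^\sigma=(1-\gamma)^2\sum_{N\ge1}\gamma^{N-1}W_N^\sigma$. Under these weights, the sums of $1$, $N$, and $N^2$ are $1/(1+T)$, $1$, and $1+2T$, respectively. For $T$ in the core, Lemma 3 gives

$$v_T^\sigma\ge U-\frac{16(1+2T)}{\delta t}-\frac{K\eta p}{1+T}\ge U-2\eta .$$

Here we used $1\le Kp\le T\le q/K$ and $t=\eta q/4$. By (25), $U\ge F_p-\eta/2\ge F_q-5\eta$. Lemma 2 then gives

$$U\ge v_T-18\eta .\tag{31}$$

Thus $\sigma$ is $20\eta$-optimal from every state throughout the core.

**Remaining horizons.** A horizon outside all cores lies in $[0,t_0]$ or within a factor $K$ of a finite cell endpoint. These horizons form $O(C^3/\eta^2)$ intervals. Their total length in the variable $\log(1+T)$ is $O(C^3\eta^{-2}\log K)$.

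Split them into pieces of length at most $\eta$ in that variable. On each piece, use a deterministic stationary policy that is optimal at one of its points. By (14), it is $2\eta$-optimal on the whole piece. The total number of intervals is $O(C^3\eta^{-3}\log K)$. Since $K=O(C^2(1+\tau)/\eta^3)$, this proves (8) and (9).

**The last interval.** The last cell has $q=t=\infty$, and its core is $[Kp,\infty)$. Let $T\to\infty$ in (31). Theorems 1 and 2 give $U\ge J_{\rm av}^\star-18\eta$. The quadratic term in (29) vanishes, so

$$W_N^\sigma\ge N\big(J_{\rm av}^\star-18\eta\big)-K\eta p\qquad\text{for every }N\ge1 .$$

This proves (10). □
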